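# Cutting Planes for Proportional Symbol Maps: Short Facet Proofs

Claude

*Autonomous unpublished manuscript*

A proportional symbol map displays numerical data as opaque disks, which should be stacked so that much of their border stays visible. Kunigami, de Rezende, de Souza, and Yunes formulated this task as two integer linear programs, one based on levels and one on partial orders, and strengthened them with four families of facet-defining inequalities. We give short, self-contained proofs for all four families. In the partial order model, we treat the inequalities of maximal cliques of at least three arcs and those of odd cycles. In the level model, with at least two levels, both families are special cases of a single inequality, which defines a facet exactly when it has at least two terms. This also shows that one of the published statements needs a nonemptiness assumption that its original proof uses tacitly.

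*Keywords*: symbol maps; integer programming; polyhedral combinatorics; facets

## 1. Introduction

A proportional symbol map represents a quantity measured at several sites, such as the populations of cities, by one disk per site, scaled according to the measurement. When the disks are opaque and overlap, the order in which they are stacked decides which parts of their borders can be seen. Cabello et al. (2010) studied the choice of this order and gave a polynomial-time algorithm that maximizes the smallest visible border length. For the *max-total* problem, which concerns the sum of the visible lengths, Kunigami et al. (2014), hereafter KRSY, designed two integer linear programming (ILP) models and solved real instances to optimality.

The central polyhedral result of KRSY, and the one we reprove, is that four families of inequalities define facets of the polytopes of these models (their Propositions 16–19). The longest proof is the one for clique inequalities in the partial order model. It sorts the disks into three classes according to their position relative to the clique, and then distinguishes five subcases.

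This note contributes (i) a proof for those clique inequalities (maximal cliques of size at least three) that needs no classification of the disks; (ii) a single argument for both families of the level model (with at least two levels), which applies to a larger class of inequalities and identifies exactly which of them define facets; and (iii) a proof for the odd cycle inequalities that handles all variables of a disk in one pass. No result of KRSY is used, not even the dimensions of the polytopes. We do not revisit their decomposition techniques or their analysis of the original constraints.

The only earlier proofs of these four statements that we know are those of KRSY, part of whose work first appeared in Kunigami et al. (2011). Cano et al. (2015) later proposed different, arc-based formulations. Our treatment of cliques follows the pattern of the argument of Padberg (1973) for set packing. The odd cycle inequalities come from the study of the partial order polytope by Müller (1996). Moving an element through an order one comparison at a time is a known lifting device; see Theorem 9 of Doignon and Rexhep (2016), who attribute that theorem to Suck. From the proofs of KRSY we keep the alternating matchings of an odd cycle, the use of a third clique member, and the use of points with very few placed disks. The simplification comes from the choice of starting points and from the common generalization in (ii).

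We fix terminology in §2 and recall the models in §3. The results are stated in §4, and §5 concludes. All proofs are in the supplement that follows the references.

## 2. Problem Description and Terminology

Let $S=\{1,\dots,n\}$ be a set of distinct disks. Their borders divide the plane into *faces* and cut one another into pieces. The pieces of a disk's border that bound the same face inside that disk together form an *arc* (a canonical arc, in the language of KRSY). We write $R$ for the set of arcs, $d_r$ for the disk whose border carries arc $r$, and $S_r^I$ for the set of disks that contain $r$ in their interior. In particular, $d_r\notin S_r^I$.

The graph $G_R$ has node set $R$. Two arcs $q$ and $r$ are adjacent in it when $d_q\in S_r^I$ and $d_r\in S_q^I$. The arcs of a clique of $G_R$ therefore lie on distinct disks.

For a face $f$, we use the following sets:

- $D_f$: the disks that contain $f$.
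- $B_f^+$ and $B_f^-$: the arcs $r$ with a piece on the boundary of $f$ and with $d_r\in D_f$ and $d_r\notin D_f$, respectively.
- $C_f=D_f\setminus\{d_r: r\in B_f^+\}$.

## 3. The Two ILP Models

In both models, the binary variable $x_r$ indicates that arc $r$ is *shown*, and the total length of the shown arcs is maximized.

The first model has $m\ge 2$ levels, with level $m$ on top. (KRSY derive $m$ from the instance and also assume $m\ge2$; any such value will do here.) The binary variable $y_{ip}$ indicates that disk $i$ is *placed* on level $p$. With $\mathcal K$ denoting the family of maximal sets of pairwise overlapping disks, the constraints are

$$\sum_{p=1}^m y_{ip}\le 1,\qquad i\in S,\tag{1}$$

$$x_r\le\sum_{p=1}^m y_{d_rp},\qquad r\in R,\tag{2}$$

$$\sum_{i\in Q}y_{ip}\le 1,\qquad Q\in\mathcal K,\ 1\le p\le m,\tag{3}$$

$$\sum_{a=1}^p y_{d_ra}+\sum_{b=p}^m y_{ib}+x_r\le 2,\qquad r\in R,\ i\in S_r^I,\ 1\le p\le m.\tag{4}$$

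Let $P_1$ be the convex hull of the binary solutions. Such a solution places some of the disks, with overlapping disks on different levels. It may show an arc $r$ exactly when $d_r$ is placed and every placed disk of $S_r^I$ lies strictly lower.

The second model has a binary variable $w_{ij}$ for each ordered pair of distinct disks, and the constraints

$$w_{ij}+w_{ji}\le 1,\qquad i\ne j,\tag{5}$$

$$x_r\le w_{d_rj},\qquad r\in R,\ j\in S_r^I,\tag{6}$$

$$w_{ij}+w_{jk}-w_{ik}\le 1,\qquad i,j,k\text{ distinct}.\tag{7}$$

Let $P_2$ be the convex hull of the binary solutions. Writing $i\succ j$ ("$i$ is above $j$") for $w_{ij}=1$, such a solution chooses a strict partial order on $S$. It may show an arc $r$ exactly when $d_r\succ j$ for all $j\in S_r^I$.

Neither model forces an arc to be shown, and both contain the origin.

## 4. Polyhedral Results

### 4.1. Facets of $P_1$

For a nonempty clique $K$ of $G_R$, maximal or not, let $C_K=\bigcap_{r\in K}S_r^I$.

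**Proposition 1.** *Let $m\ge2$ and let $K$ be a nonempty clique of $G_R$. The inequality*

$$\sum_{i\in C_K}y_{im}+\sum_{r\in K}x_r\le 1\tag{8}$$

*is valid for $P_1$. It defines a facet if and only if $|C_K|+|K|\ge2$.*

The choices $K=B_f^+$ and $K=\{r\}$ give Propositions 16 and 17 of KRSY.

**Proposition 2.** *Let $m\ge2$ and let $f$ be a face.*

*(a) If $|B_f^+|\ge1$, and $|C_f|\ge1$ or $|B_f^+|\ge2$, then (9) defines a facet of $P_1$:*

$$\sum_{i\in C_f}y_{im}+\sum_{r\in B_f^+}x_r\le1.\tag{9}$$

*(b) For $r\in B_f^-$, (10) defines a facet of $P_1$ if and only if $D_f\neq\emptyset$:*

$$\sum_{i\in D_f}y_{im}+x_r\le1.\tag{10}$$

The condition $D_f\ne\emptyset$ is missing from the statement in KRSY, although their proof selects a disk of $D_f$. Without it, (10) reads $x_r\le1$, which their own Proposition 3 shows is not facet-defining. Part (b) thus covers every case in which the published statement holds.

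### 4.2. Facets of $P_2$

The next two results are Propositions 18 and 19 of KRSY.

**Proposition 3.** *If $K$ is a maximal clique of $G_R$ and $|K|\ge3$, then (11) defines a facet of $P_2$:*

$$\sum_{r\in K}x_r\le1.\tag{11}$$

Each hypothesis is used once. The size of $K$ takes care of all the $w$ variables, and its maximality takes care of all the $x$ variables outside $K$.

**Proposition 4.** *If $k\ge3$ is odd and $i_1,\dots,i_k$ are distinct disks, with indices read modulo $k$, then (12) defines a facet of $P_2$:*

$$\sum_{a=1}^k w_{i_ai_{a+1}}-\sum_{a=1}^k w_{i_ai_{a+2}}\le\frac{k-1}{2}.\tag{12}$$

## 5. Conclusions

The four families require very little geometry. Propositions 3 and 4 hold for arbitrary data $d_r$ and $S_r^I\subseteq S\setminus\{d_r\}$, and Proposition 1 needs in addition only that disks containing a common arc overlap. These three results therefore apply to opaque symbols of other shapes as well. We have not tested whether the additional facets supplied by Proposition 1 help in computation.

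---

# Supplement: Proofs

## A.1. Introduction

We use the standard dimension count in the following form. Consider a valid inequality with positive right-hand side for one of the two polytopes, in the space $\mathbb R^N$ of its variables. Call a feasible binary point *tight* if it satisfies the inequality with equality, and let $L$ be the linear span of the tight points. Call a variable *spanned* if its unit vector lies in $L$.

If every variable is spanned, there are $N$ linearly independent tight points. The origin is feasible and not tight, so the polytope has dimension $N$ and the inequality defines a facet. Two observations help to span variables.

**(O1)** If two tight points differ in a variable $v$, and otherwise only in spanned variables, then $v$ is spanned. This follows by subtracting the points.

**(O2)** Suppose that the inequality bounds a sum of variables by 1, and that each of these variables equals 1 at some feasible binary point. Then it suffices to span the variables outside the sum. Indeed, such a point is tight, and it is the desired unit vector plus unit vectors of variables outside the sum.

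In the points described below, no disk is placed and no arc is shown unless we say so.

## A.2. Facets of $P_1$

**Proposition 1.** *For $m\ge2$ and a nonempty clique $K$ of $G_R$, (8) is valid for $P_1$, and it defines a facet if and only if $|C_K|+|K|\ge2$.*

*Proof.* No two variables of (8) can both equal 1. Two disks of $C_K$ overlap, so they cannot share level $m$. A disk of $C_K$ on level $m$ prevents every arc of $K$ from being shown. Showing two arcs of $K$ would put each of their disks above the other. Hence (8) is valid.

Let $D=C_K\cup\{d_r:r\in K\}$, so that (8) has exactly one variable for each disk of $D$. For $t\in D$, let $z^t$ place $t$ alone on level $m$ and show its arc in $K$, if it has one. This point sets the variable of $t$ in (8) to 1, so (O2) applies.

Suppose that $|D|=|C_K|+|K|\ge2$, and fix a disk $j$. All points in the next three steps are feasible and tight, and we apply (O1).

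1. For $p<m$, choose $t\in D\setminus\{j\}$ and add $j$ on level $p$ to $z^t$. This spans $y_{jp}$.
2. If $j\in C_K$, any arc $q$ of $j$ can be shown in $z^j$. This spans $x_q$.
3. If $j\notin C_K$, choose $r\in K$ with $j\notin S_r^I$. Place $d_r$ on level 1 and show $r$. Now put $j$ on level $m$, moving it there if $j=d_r$; the arc $r$ can remain shown. This spans $y_{jm}$, because the only other variable that may have changed is $y_{j1}$. Any arc $q\notin K$ of $j$ can then be shown as well, which spans $x_q$.

Every variable outside (8) is now spanned, so (8) defines a facet.

If $|D|=1$, then (8) reads $x_r\le1$. By (1) and (2), its face lies in the proper face $\sum_p y_{d_rp}=1$. The inclusion is strict, since $d_r$ can be placed without showing $r$. Hence (8) does not define a facet. ∎

**Proposition 2.** *Let $m\ge2$. (a) If $|B_f^+|\ge1$, and $|C_f|\ge1$ or $|B_f^+|\ge2$, then (9) defines a facet of $P_1$. (b) For $r\in B_f^-$, (10) defines a facet of $P_1$ if and only if $D_f\ne\emptyset$.*

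*Proof.* Crossing an arc $r$ changes membership in no disk other than $d_r$. Hence $S_r^I=D_f\setminus\{d_r\}$ for every $r\in B_f^+\cup B_f^-$. The arcs of $B_f^+$ lie on distinct disks of $D_f$, so $K=B_f^+$ is a clique with $C_K=C_f$. For $r\in B_f^-$, the clique $K=\{r\}$ has $C_K=D_f$. Apply Proposition 1 to these cliques. ∎

## A.3. Facets of $P_2$

**Proposition 3.** *If $K$ is a maximal clique of $G_R$ and $|K|\ge3$, then (11) defines a facet of $P_2$.*

*Proof.* Showing two arcs of $K$ would put each of their disks above the other, so (11) is valid. For $r\in K$, let $z^r$ show $r$ and put $d_r$ above all other disks, with no further comparisons. This point is feasible, so (O2) applies.

Consider a variable $w_{ij}$. Since $|K|\ge3$, some $r\in K$ has $d_r\notin\{i,j\}$. Adding $i\succ j$ to $z^r$ leaves a partial order, because $d_r$ is already above both disks. By (O1), $w_{ij}$ is spanned.

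Consider a variable $x_q$ with $q\notin K$. Since $K$ is maximal, some $r\in K$ is not adjacent to $q$. We can thus write $\{q,r\}=\{u,v\}$ with $d_u\notin S_v^I$. Take a linear order with $d_u$ on top and with $d_v$ next, if $d_v\neq d_u$. It allows both arcs to be shown. Showing $r$ alone and showing both arcs give two tight points, so $x_q$ is spanned by (O1). ∎

**Proposition 4.** *For odd $k\ge3$ and distinct disks $i_1,\dots,i_k$, (12) defines a facet of $P_2$.*

*Proof.* Rename the disks of the cycle $1,\dots,k$, with arithmetic modulo $k$, and let $e_{i,j}$ be the unit vector of $w_{ij}$. Adding (7) over the triples $(a,a+1,a+2)$ gives $2\sum_a w_{a,a+1}-\sum_a w_{a,a+2}\le k$. As $w\ge0$, the left-hand side of (12) is at most $k/2$, and rounding down proves validity.

For $a$ on the cycle, let
$$M_a=e_{a+1,a+2}+e_{a+3,a+4}+\dots+e_{a+k-2,a+k-1}.$$
This is a partial order made of $(k-1)/2$ disjoint pairs. It is tight, and $a$ is comparable to no disk in it.

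Fix a disk $i$. Start from $M_i$ if $i$ is on the cycle, and from $M_1$ otherwise. List the other disks from bottom to top, consistently with this partial order, beginning with $i+2,\ i+1$ if $i$ is on the cycle. Add the comparisons $i\succ j$ one at a time in the listed order. Every stage is a partial order, since nothing is above $i$ and the set of disks below $i$ is closed downward.

If $i$ is on the cycle, the first two steps change the left-hand side of (12) by $-1$ and $+1$, so $e_{i,i+1}+e_{i,i+2}\in L$. Every other step joins two tight points and spans its variable $w_{ij}$. At the end, $i$ is above all other disks, so any arc $q$ of $i$ can be shown, which spans $x_q$. As $i$ was arbitrary, all variables outside (12) are spanned.

Finally, let $u=\sum_a e_{a,a+1}$. Then $u-e_{a,a+1}=M_a+M_{a+1}\in L$ for every $a$. Summing over $a$ gives $(k-1)u\in L$. Hence each $e_{a,a+1}$ lies in $L$, and therefore so does each $e_{a,a+2}$. All variables are spanned. ∎
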